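# Information in Unpaired Spatial Canonical Correlation Analysis: Contacts, Resolution, and Optimal Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Two cell types measured in one tissue occupy different positions, so it is not evident how many independent pairs their data are worth. Spatial kernel restricted canonical correlation analysis links such blocks through weights, and each choice of weights has an effective sample size. Here, we determine the information available under the best choice from the arrangement of the types. For a separable Matérn model on a fixed domain of dimension at least two, we prove that it is comparable to a geometric packing number, uniformly over all partitions of a space-filling design into two types. Without measurement noise, this is the number of neighboring pairs of unlike type. With noise, it counts disjoint neighborhoods in which both types are resolved. The comparison loses no logarithmic factor, except at integer smoothness with noise, where the worst-case discrepancy has exact order $\sqrt{\log n}$. The same information determines the minimax error of the association axes. These results identify contacts between types as the units of replication for unpaired spatial association.

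## 1 Introduction

Spatial transcriptomics records the expression of many genes in cells of known position and type. A common goal is to find an expression program in one type that varies together with a program in another. Each position holds one cell, so the two programs are never observed at the same place. The types may be finely mixed, meet along one boundary, or form islands of many sizes.

Canonical correlation analysis (Hotelling, 1936) requires pairs. Spatially weighted methods replace them by a weight matrix between sites (Wartenberg, 1985; Dray et al., 2002). Miao, Qu, and Zhang (2026) developed the statistical theory of one such method, spatial kernel restricted canonical correlation analysis (skrCCA). They obtained the null variance for a given kernel and expressed it as an effective sample size, extending calculations of Clifford et al. (1989) and Dutilleul (1993). Their formula treats the kernel and the positions as inputs. We ask which feature of the positions determines the information that the best kernel can extract.

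Fixed-domain theory for multivariate Matérn fields identifies the covariance parameters that matter when all components are accessible throughout a common region (Zhang and Cai, 2015; Bachoc et al., 2022). Velandia et al. (2017) derived the limit law of the estimated correlation from paired observations on an interval. Nonsynchronous observations have been studied extensively in one dimension (Hayashi and Yoshida, 2005). The closest design result is that of Chen, Fan, and Wang (2026, Theorem 5.1). They bound the Fisher information for cross-dependence by the squared Frobenius norm of the cross-design kernel matrix, times spectral factors that also depend on the design. In the model studied here, that norm is comparable to the product of the two sample sizes for every arrangement. The effect of geometry therefore lies in the spectral factors.

Area laws in statistical physics suggest an answer. Cramer et al. (2006) showed that the mutual information between an arbitrary region of a nearest-neighbor harmonic lattice and its complement is comparable to the number of boundary edges. They assume a coupling matrix with bounded condition number. A densely sampled Matérn field has a diverging condition number and, in general, a dense precision matrix. Measurement noise adds a further difficulty, because a sparse type is resolved only at a coarse scale that changes from place to place.

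We prove a two-sided geometric law that covers these effects, with no regularity condition on the boundary between the types. Its simplest case concerns $n$ noiseless observations on a grid, split arbitrarily between two types with $p$ and $q$ features. If the singular gap of the association is $\theta$, the minimax squared error of the leading axes has order

$$
\min\Big\{1,\ \frac{p+q}{\theta^2\times\#\{\text{neighboring pairs of unlike type}\}}\Big\},
$$

whatever the smoothness of the field. The count in the denominator is the join count of Moran (1948).

The proof borrows three ideas. The finite-range decomposition of the covariance is a version of the construction of Bauerschmidt (2013). Bounding dependence by a cut through position and scale follows the picture of Swingle (2012). Counting spectral quantities by disjoint cubes goes back to Birman and Solomyak (1967) and Fefferman (1983). The main new step controls long chains of nested scales, which would otherwise cost a logarithm.

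Section 2 defines the information and states the main theorem. Sections 3 and 4 prove its lower and upper bounds. Section 5 treats special arrangements and sharpness, Section 6 gives design implications, and Section 7 discusses limitations.

## 2 Kernel information and contact geometry

### 2.1 Data blocks and the optimal kernel

Let $S$ and $T$ be disjoint nonempty finite subsets of $D=[0,1]^d$. Put $W=S\cup T$ and $n=\#W$. Let $\rho$ be the Matérn correlation with spectral density proportional to $(a^2+\|\xi\|_2^2)^{-\nu-d/2}$, where $a,\nu>0$. Write $R_{UU'}=(\rho(s-s'))_{s\in U,s'\in U'}$. For a noise level $0\le\tau\le1$, set $\Sigma_U=R_{UU}+\tau^2I$.

The matrices $X$ and $Y$ have rows $x(s)\in\mathbb R^p$, $s\in S$, and $y(t)\in\mathbb R^q$, $t\in T$. They are jointly Gaussian with mean zero and

$$
\operatorname{Cov}\{x(s),x(s')\}=(\Sigma_S)_{ss'}I_p,\quad
\operatorname{Cov}\{y(t),y(t')\}=(\Sigma_T)_{tt'}I_q,\quad
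\operatorname{Cov}\{x(s),y(t)\}=\rho(s-t)\Theta .
$$

This is a separable Matérn model with whitened features and independent measurement noise. Only $\Theta$ is unknown.

For a weight matrix $K$, skrCCA uses the singular vectors of $X^\top KY$, whose mean is $\langle K,R_{ST}\rangle\Theta$. Under $\Theta=0$, each entry has variance $\operatorname{tr}(\Sigma_SK\Sigma_TK^\top)$ (Miao, Qu, and Zhang, 2026, Theorem 3.1). The signal-to-noise ratio of the kernel is therefore

$$
\mathcal I(K)=\frac{\langle K,R_{ST}\rangle^2}{\operatorname{tr}(\Sigma_SK\Sigma_TK^\top)} .
$$

It equals their effective sample size times the squared kernel-averaged spatial correlation. By Cauchy–Schwarz, the maximum over real matrices is

$$
\mathcal I=\big\|\Sigma_S^{-1/2}R_{ST}\Sigma_T^{-1/2}\big\|_{\mathrm F}^2,
\qquad\text{attained at }K^\star=\Sigma_S^{-1}R_{ST}\Sigma_T^{-1}. \tag{1}
$$

This is also the Fisher information for each entry of $\Theta$ at zero.

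Let $Z$ be a scalar Gaussian field with covariance $\rho$, observed on $W$ with noise variance $\tau^2$. Then $\mathcal I$ is the sum of squared canonical correlations between the observations on $S$ and those on $T$. It cannot increase when sites are deleted, a block is replaced by linear combinations, or independent noise is added. In particular, $\rho_0^2/4\le\mathcal I\le n$, where $\rho_0=\min_{s,t\in D}\rho(s-t)>0$.

### 2.2 Recovery of association axes

Standard arguments show that $\mathcal I$ is the sample size governing every estimator. Let $u,v$ be the leading singular vectors of $\Theta$.

**Proposition 2.1 (Minimax error).** *Let $p,q\ge2$ and $0<\theta\le1/2$. Over matrices with $\|\Theta\|_{\rm op}\le1/2$ and $\sigma_1(\Theta)-\sigma_2(\Theta)\ge\theta$,*

$$
\inf_{\hat u,\hat v}\sup_\Theta\ \mathbb E\{\sin^2\angle(\hat u,u)+\sin^2\angle(\hat v,v)\}\asymp\min\Big\{1,\frac{p+q}{\theta^2\mathcal I}\Big\},
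$$

*with absolute constants. The leading singular vectors of $X^\top K^\star Y$ attain this order.*

*Proof.* Let $d_i\in[0,1]$ be the singular values of the matrix in (1), so that $\sum d_i^2=\mathcal I$. Whitening and rotating the rows gives independent pairs $(x_i,y_i)$ with identity marginal covariances and cross-covariance $d_i\Theta$, together with ancillary rows. In these coordinates, $X^\top K^\star Y=\sum d_ix_iy_i^\top$.

Put $E=X^\top K^\star Y-\mathcal I\Theta$. Bernstein's inequality for subexponential variables and a union bound over $1/4$-nets (Vershynin, 2018) give

$$
\mathbb E\|E\|_{\rm op}^2\le C\{(p+q)\mathcal I+(p+q)^2\}.
$$

Each sine is at most $2\|E\|_{\rm op}/(\theta\mathcal I)$ by the theorem of Wedin (1972). This proves the upper bound when $p+q\le\theta^2\mathcal I$, and the other case is trivial.

For the lower bound, assume $p\ge q$. The covariance of each pair has eigenvalues in $[1/2,3/2]$, so the Kullback–Leibler divergence between $\Theta$ and $\Theta'$ is at most $C\mathcal I\|\Theta-\Theta'\|_{\rm F}^2$. Take $\Theta_\sigma=\theta u_\sigma e_1^\top$, where

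$$
u_\sigma=\big(\sqrt{1-\eta^2},\ \eta\sigma/\sqrt{p-1}\big),\qquad \sigma\in\{\pm1\}^{p-1},\qquad \eta^2=c\min\{1,(p-1)/(\theta^2\mathcal I)\}.
$$

For small $c$, adjacent sign vectors have divergence at most $1/2$. Sign vectors at Hamming distance $H$ have squared sine at least $2\eta^2H/(p-1)$. Assouad's lemma (Tsybakov, 2009) bounds the risk below by a constant times $\eta^2$. ∎

**Remark 2.2 (Nonnegative weights).** If $K\ge0$ entrywise, then $\mathcal I(K)\le\rho_0^{-2}$, since every entry of $\Sigma_S$ and $\Sigma_T$ is at least $\rho_0$. Such kernels have bounded information on uncentered data. After empirical centering, adding a constant to all entries of $K$ has no effect, so every real matrix is equivalent to a nonnegative one. Centering removes one dimension from each block and lowers $\mathcal I$ by at most two.

### 2.3 The contact number

For points, $|\cdot|$ denotes the maximum norm, and $B(x,r)$ is the closed ball in that norm. When $\tau=0$, we use $0/0=0$ and $x/0=\infty$ for $x>0$.

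The finest useful scale is the larger of the site spacing and the radius at which local variation matches the averaged noise:

$$
\ell=\max\{n^{-1/d},\ (\tau^2/n)^{1/(2\nu+d)}\},
\qquad\text{so that}\qquad
\min\{n\ell^d,\ n\ell^{2\nu+d}/\tau^2\}=1. \tag{2}
$$

**Assumption 2.3 (Space-filling design).** For some $\gamma\ge2$, all $x\in D$, and all $\gamma\ell\le r\le1$,

$$
\gamma^{-1}nr^d\le\#\{W\cap B(x,r)\}\le\gamma nr^d .
$$

Regular and jittered grids satisfy this condition. For fixed $\tau>0$, independent uniform sites satisfy it with probability tending to one. The assumption concerns the pooled sites and places no restriction on their types.

For $U\in\{S,T\}$, define

$$
w_U(x,r)=\frac{r^{2\nu}\,\#\{U\cap B(x,r)\}}{\tau^2},\qquad
b(x,r)=\min\{1,\ w_S(x,r),\ w_T(x,r)\}.
$$

We call type $U$ *resolved* in a ball if $w_U\ge1$ there. The *contact number* is

$$
\mathcal N=\sup\Big\{\sum_i b(x_i,r_i):\ x_i\in D,\ 0<r_i\le1,\ \text{the balls }B(x_i,2r_i)\text{ are disjoint}\Big\},
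$$

where the supremum is over finite families. Without noise, it counts separated balls that contain both types. Since $b(x,1)=1$ on $D$, we have $1\le\mathcal N\le n$.

From here on, positive constants $c,C$ and the relation $\asymp$ depend only on $d,\nu,a,\gamma$.

**Theorem 2.4 (Contact law).** *Let $d\ge2$ and suppose Assumption 2.3 holds. For every partition of $W$ into nonempty sets $S$ and $T$:*

1. *If $\nu$ is not an integer, or if $\tau\le n^{-\nu/d}$, then $c\,\mathcal N\le\mathcal I\le C\,\mathcal N$.*
2. *In the remaining case, $c\,\mathcal N\le\mathcal I\le C\sqrt{\log n}\ \mathcal N$.*

Proposition 5.3 shows that the factor $\sqrt{\log n}$ is attained for every integer $\nu$. The theorem is immediate for bounded $n$, so in its proof we may take $\ell$ smaller than any fixed constant.

Both bounds use the following consequence of connectedness.

**Lemma 2.5 (Locating a contact).** *Let $\gamma\ell\le r\le1$. At least one type is resolved in $B(x,r)$ for every $x\in D$. If $E\subset D$ is nonempty and connected, with diameter at most $Lr$, then some $y\in E$ satisfies*

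$$
b(y,r)\ge c_L\min\{1,\ r^{2\nu}\#(S\cap E)/\tau^2,\ r^{2\nu}\#(T\cap E)/\tau^2\}.
$$

*Proof.* One type has at least $nr^d/(2\gamma)$ sites in $B(x,r)$, and it is resolved by (2). Thus the relatively closed sets $\{y\in E:w_U(y,r)\ge1\}$, for $U=S,T$, cover $E$. If both are nonempty, they intersect, and $b=1$ at a common point. Otherwise one type is resolved at every $y\in E$. Cover $E$ by $C_L$ balls of radius $r$ centered in $E$, and choose the one with the most sites of the other type. ∎

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\rho$ on $\mathbb R^d$. Its squared norm is proportional to $\int(a^2+\|\xi\|_2^2)^{\nu+d/2}|\hat f(\xi)|^2d\xi$. Suppose $f$ is supported in a ball of radius $r\le1$ and $|\partial^jf|\le Ar^{-|j|}$ for all orders $|j|\le\lceil\nu+d/2\rceil$. Rescaling gives

$$
\|f\|_{\mathcal H}\le CAr^{-\nu}. \tag{3}
$$

Throughout, $m=\lfloor\nu\rfloor$.

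## 3 Information supplied by separated contacts

Observations at different contacts are strongly correlated, so their information cannot simply be added. Passing to a posterior covariance produces a sum of nonnegative local terms.

**Lemma 3.1 (Posterior covariance bound).** *Choose finite weights $0\le\omega_s\le\tau^{-2}$ on $W$. Let $V$ be the reproducing kernel of $\mathcal H$ under the norm $\|f\|_\omega^2=\|f\|_{\mathcal H}^2+\sum_s\omega_sf(s)^2$. Then*

$$
\mathcal I\ge\sum_{s\in S}\sum_{t\in T}\omega_s\omega_tV(s,t)^2 .
$$

*Proof.* Delete the sites of weight zero and raise the remaining noise variances to $1/\omega_s$. The covariance becomes $R+\Omega^{-1}$, where $\Omega=\operatorname{diag}(\omega_s)$. On these sites $V=(R^{-1}+\Omega)^{-1}$, so the precision matrix is

$$
Q=\Omega-\Omega V\Omega\preceq\Omega .
$$

A positive-definite two-block matrix and its inverse have the same canonical correlations. Indeed, a blockwise change of coordinates reduces this claim to matrices of order two. Hence

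$$
\mathcal I\ge\|Q_{SS}^{-1/2}Q_{ST}Q_{TT}^{-1/2}\|_{\rm F}^2\ge\|\Omega_S^{-1/2}Q_{ST}\Omega_T^{-1/2}\|_{\rm F}^2,
$$

and the last expression is the stated sum. ∎

We now choose weights that make the posterior correlation length follow the size of each ball.

**Lemma 3.2 (Additivity over disjoint balls).** *There are constants $0<\epsilon<1/2$ and $C_1\ge\gamma/\epsilon$ with the following property. If the balls $B(x_i,r_i)$ are disjoint, with $x_i\in D$ and $C_1\ell\le r_i\le1$, then $\mathcal I\ge c\sum_ib(x_i,\epsilon r_i)$.*

*Proof.* Give weight zero to sites outside the balls. In a ball $B(x,r)$ of the family, give each site weight $r^{-2\nu-d}/n$, which is admissible by (2). For each type $U$, raise the weights on $U\cap B(x,\epsilon r)$, if necessary, to

$$
\min\big\{\tau^{-2},\ r^{-2\nu}/\#\{U\cap B(x,\epsilon r)\}\big\}.
$$

The total weight in $B(x,r)$ is at most $(\gamma+2)r^{-2\nu}$. The constants in the next two estimates do not depend on $\epsilon$.

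First, take a smooth bump equal to one on $B(x,r/2)$ and supported in $B(x,r)$. By (3), its squared $\omega$-norm is at most $Cr^{-2\nu}$. Since $V(s,s)=\sup_ff(s)^2/\|f\|_\omega^2$,

$$
V(s,s)\ge c_1r^{2\nu}\qquad\text{for }s\in B(x,r/2). \tag{4}
$$

Second, let $\|f\|_\omega\le1$ and put $\beta=\min(\nu,1)/2$. Split $f=f_0+f_1$ into frequencies below and above $1/r$. Cauchy–Schwarz in the Fourier integral bounds the derivatives of $f_0$ of order $m+1$ by $Cr^{\nu-m-1}$. It also bounds $f_1$ by $Cr^\nu$ and its $\beta$-Hölder seminorm by $Cr^{\nu-\beta}$. Let $P$ be the Taylor polynomial of $f_0$ of degree $m$ at $x$. On $B(x,r)$,

$$
|f-P|\le Cr^\nu,\qquad |(f-P)(s)-(f-P)(t)|\le Cr^\nu(|s-t|/r)^\beta .
$$

Put $M=\sup_{B(x,r)}|P|$. The set $B(x,r)\cap D$ contains a cube of side $r/2$. Equivalence of norms on polynomials gives $|\nabla P|\le CM/r$ on $B(x,r)$, and a point $y$ in the middle half of that cube with $|P(y)|\ge cM$. Thus $|P|\ge cM/2$ on a ball $B(y,c_2r)\subset B(x,r)$. If $C_1\ge\gamma/c_2$, Assumption 2.3 shows that this ball carries weight at least $cr^{-2\nu}$. Because $\sum\omega_sf(s)^2\le1$, it follows that $M\le Cr^\nu$.

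Consequently $|f(s)-f(t)|\le Cr^\nu\epsilon^\beta$ for $s,t\in B(x,\epsilon r)$. Taking the supremum over $f$ yields

$$
V(s,s)+V(t,t)-2V(s,t)\le Cr^{2\nu}\epsilon^{2\beta}.
$$

Fix $\epsilon$ so that the right side is at most $c_1r^{2\nu}$, and then fix $C_1$. By (4), $V(s,t)\ge c_1r^{2\nu}/2$ on $B(x,\epsilon r)$.

Type $U$ has weight at least $r^{-2\nu}\min\{1,w_U(x,\epsilon r)\}$ in this inner ball. One of the two minima equals one by Lemma 2.5, so their product is $b(x,\epsilon r)$. Apply Lemma 3.1 and retain only pairs in a common inner ball. ∎

*Proof of the lower bound in Theorem 2.4.* Take a family admissible in the definition of $\mathcal N$, and put $\lambda=C_1\ell$.

For each ball with $r_i\ge\lambda$, apply Lemma 2.5 to $E=B(x_i,r_i)\cap D$ with radius $\epsilon r_i$. This gives $y_i\in E$ with $b(y_i,\epsilon r_i)\ge c\,b(x_i,r_i)$. The balls $B(y_i,r_i)\subset B(x_i,2r_i)$ are disjoint. By Lemma 3.2, these terms sum to at most $C\mathcal I$.

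Assign each remaining ball to a point $y\in\lambda\mathbb Z^d\cap D$ such that it lies in $B(y,2\lambda)$. The terms assigned to $y$ sum to at most $w_U(y,2\lambda)$ for either type $U$. By (2), they also sum to at most

$$
\#\{W\cap B(y,2\lambda)\}\min\{1,\lambda^{2\nu}/\tau^2\}\le C .
$$

Their sum is therefore at most $Cb(y,2\lambda)$. Split the grid into a bounded number of classes, within each of which the balls $B(y,2\lambda/\epsilon)$ are disjoint. Lemma 3.2 applies to each class. ∎

## 4 Information shared across scales

The upper bound expands the field in local features of all sizes. A feature contributes only if both types observe it.

### 4.1 A cut through position and scale

Write $z=(x,r)\in\mathbb R^d\times(0,\infty)$ and $\mu(dz)=r^{-d-1}dx\,dr$.

**Lemma 4.1 (Finite-range decomposition).** *There are smooth functions $\psi_z$ supported in $B(x,r)$ such that*

$$
\rho(s-t)=\int\psi_z(s)\psi_z(t)\,\mu(dz),\qquad
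|\partial^j\psi_z|\le C_jr^{\nu-|j|},\qquad
\|\psi_z\|_{\mathcal H}^2\le\frac C{1+r}.
$$

*Proof.* Let $\phi$ be a nonzero smooth radial function on $\mathbb R^{d+1}$, supported in the Euclidean unit ball. Put

$$
\psi_z(s)=r^\nu\int_{\mathbb R}\phi\big((s-x)/r,\,y\big)\cos(ary)\,dy .
$$

The support and derivative bounds are immediate, and $|\hat\psi_z(\xi)|=r^{\nu+d}|\hat\phi(r\xi,ra)|$. The integral in the statement is thus a stationary covariance with spectral density proportional to

$$
\int_0^\infty r^{2\nu+d}|\hat\phi(r\xi,ra)|^2\,\frac{dr}r=c\,(a^2+\|\xi\|_2^2)^{-\nu-d/2}.
$$

Normalize $\phi$ to obtain $\rho$. Finally, $\|\psi_z\|_{\mathcal H}^2$ is proportional to $\int(\|\eta\|_2^2+a^2r^2)^{\nu+d/2}|\hat\phi(\eta,ar)|^2d\eta$, which is bounded and decays rapidly in $r$. ∎

Define the seminorm $\|f\|_U=\|\Sigma_U^{-1/2}f|_U\|_2$. Since $\Sigma_U\succeq R_{UU}$ and $\Sigma_U\succeq\tau^2I$,

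$$
\|f\|_U\le\|f\|_{\mathcal H},\qquad \|f\|_U^2\le\tau^{-2}\sum_{s\in U}f(s)^2. \tag{5}
$$

Put $h_U(z)=\|\psi_z\|_U^2$. This function is bounded and vanishes unless $B(x,r)$ meets $U$. Lemma 4.1 therefore gives

$$
\int_{r>2^{-6}}h_U\,d\mu\le C. \tag{6}
$$

**Lemma 4.2 (Cut bound).** *The following statements hold.*

1. *$\mathcal I\le2\int\min(h_S,h_T)\,d\mu$.*
2. *For an orthogonal projection $\Pi$ on $\mathbb R^U$, $\int\|\Pi\Sigma_U^{-1/2}\psi_z|_U\|_2^2\,\mu(dz)\le\operatorname{rank}\Pi$.*
3. *The integral of $h_U$ over $\{z:B(x,r)\subset B(y,r_1)\}$ is at most $Cw_U(y,r_1)$. If $y\in D$ and $r_1=L\ell$, it is also at most $C_L$.*

*Proof.* Define $F_U:L^2(\mu)\to\mathbb R^U$ by $F_Ug=\int g(z)\Sigma_U^{-1/2}\psi_z|_U\,\mu(dz)$. Then

$$
F_UF_U^*=\Sigma_U^{-1/2}R_{UU}\Sigma_U^{-1/2}\preceq I,\qquad \mathcal I=\|F_SF_T^*\|_{\rm F}^2 .
$$

The first relation gives part 2. With $A=\{h_S\le h_T\}$, write $F_SF_T^*=F_S1_AF_T^*+F_S1_{A^c}F_T^*$. The squared Frobenius norms of the two terms are at most $\int_Ah_S\,d\mu$ and $\int_{A^c}h_T\,d\mu$. This proves part 1.

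For part 3, (5) shows that each site in $U\cap B(y,r_1)$ contributes at most $C\tau^{-2}\int_0^{r_1}r^{2\nu-1}dr$. When $r_1=L\ell$, the ball has at most $C_Ln\ell^d$ sites, so the integral is at most $C_Ln\ell^{2\nu+d}/\tau^2$. The vectors $\psi_z|_U$ concerned span at most $C_Ln\ell^d$ dimensions, so part 2 also bounds the integral by $C_Ln\ell^d$. Now use (2). ∎

### 4.2 Chains of nested scales

An isolated cell lies in the support of features at every scale. Counting them all would give a spurious logarithm. The next lemma shows that a long chain of scales is charged only for sites in the corresponding shells.

For $o\in D$ and an integer $k\ge0$, define

$$
\mathcal C(o,k)=\{z:B(x,r)\subset B(o,2^{-k}),\ r>2^{-k-7}\},
$$

$$
A(o,k)=\{s\in D:2^{-k-1}\le|s-o|\le2^{-k+1}\},\qquad
g_U(o,k)=\frac{4^{-\nu k}\,\#\{U\cap A(o,k)\}}{\tau^2}.
$$

Each $\mathcal C(o,k)$ has $\mu$-measure at most $C$. For fixed $o$, these sets have bounded overlap.

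**Lemma 4.3 (Chain bound).** *For $0\le k_1\le k_2$,*

$$
\sum_{k=k_1}^{k_2}\int_{\mathcal C(o,k)}h_U\,d\mu\le C+C\Lambda\sum_{k=k_1}^{k_2}g_U(o,k),
$$

*where $\Lambda=1$ for noninteger $\nu$ and $\Lambda=k_2-k_1+1$ for integer $\nu$.*

*Proof.* Put $B_0=B(o,2^{-k_1})$. Let $\chi$ be a rescaled smooth cutoff, equal to one on $B(o,2^{-k_2-1})$ and supported in $B(o,2^{-k_2})$. For $z\in\mathcal C(o,k)$, let $P_z$ be the Taylor polynomial of $\psi_z$ of degree $m$ at $o$. Then

$$
\psi_z=P_z1_{B_0}+\chi(\psi_z-P_z)+e_z,\qquad e_z=(1-\chi)(\psi_z-P_z)1_{B_0}.
$$

Let $\Pi$ project onto the vectors $\Sigma_U^{-1/2}(P1_{B_0})|_U$, where $P$ ranges over polynomials of degree at most $m$. Its rank is bounded. By Lemma 4.2(2) and bounded overlap, the range of $\Pi$ contributes at most $C$ to the entire sum. The complementary projection annihilates the first term of the decomposition. It remains to bound the squared seminorms of the other two terms.

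Taylor's theorem, Lemma 4.1, and (3) give

$$
\|\chi(\psi_z-P_z)\|_{\mathcal H}\le C2^{-(m+1-\nu)(k_2-k)}.
$$

These squared norms have a bounded sum over $k$.

The sites at which $e_z\ne0$ lie in the shells $A(o,i)$ with $k_1\le i\le k_2$. On such a shell,

$$
|e_z|\le C2^{-\nu i}\times
\begin{cases}2^{-(m+1-\nu)(i-k)},&i\ge k,\\ 2^{-(\nu-m)(k-i)},&i<k.\end{cases}
$$

The first case is the Taylor remainder bound. The second follows from $|\psi_z|+|P_z|\le C2^{-\nu k}2^{m(k-i)}$. For fixed $i$, the squares of the factors in braces sum over $k$ to at most $C\Lambda$. The second inequality in (5) completes the proof. ∎

### 4.3 Proof of the upper bound

**Step 1: Select centers.** Consider balls with center in $D$, radius in $\{1,1/2,1/4,\ldots\}$, and $b=1$. Such balls exist, and their radii are bounded below because they contain both types. Repeatedly choose one of smallest radius whose double is disjoint from the doubles already chosen. The process stops after at most $\mathcal N$ choices. Let $O$ be the set of centers, and put $\delta(x)=\operatorname{dist}(x,O)$.

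The double of any candidate $B(x,r)$ meets the double of a chosen ball of radius at most $r$. Hence $\delta(x)\le4r$. Rounding a radius up to a power of two now shows that

$$
b(x,\delta(x)/8)<1\qquad\text{for }x\in D\setminus O. \tag{7}
$$

**Step 2: Bound the features away from the centers.** Choose a maximal set $G\subset D\setminus O$ for which the balls $B(y,\delta(y)/100)$ are disjoint. Write $B_y=B(y,\delta(y)/8)$ and $b_y=b(y,\delta(y)/8)$.

If the doubles of $B_y$ and $B_{y'}$ meet, then $\delta(y')/\delta(y)\in[3/5,5/3]$. By volume comparison, each double meets boundedly many others. Thus $G$ splits into a bounded number of families with disjoint doubles, and

$$
\sum_{y\in G}b_y\le C\mathcal N. \tag{8}
$$

By maximality, every $x\in D\setminus O$ has a point $y\in G$ with $|x-y|\le\{\delta(x)+\delta(y)\}/100$. Since $\delta$ is 1-Lipschitz, this gives

$$
B(x,\delta(x)/16)\subset B_y,\qquad \delta(y)\asymp\delta(x). \tag{9}
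$$

By Lemma 4.2(3), (7), and (8), the features with $B(x,r)\subset B_y$ for some $y$ contribute at most $C\mathcal N$ to $\int\min(h_S,h_T)\,d\mu$.

**Step 3: Organize the other features into chains.** Choose nested sets $O_0\subset O_1\subset\cdots\subset O$, where $O_k$ is maximal with pairwise distances greater than $2^{-k-2}$. Set $O_k=\varnothing$ for $k<0$.

Consider a remaining feature with $r\le2^{-6}$ whose ball contains a point $x'\in D$. Since $B(x,r)\subset B(x',2r)$, (9) forces $\delta(x')<32r$. Thus $B(x,r)\subset B(o',34r)$ for some $o'\in O$. Choose $k$ with $2^{-k-7}<r\le2^{-k-6}$, and choose $o\in O_k$ within $2^{-k-2}$ of $o'$. Then $z\in\mathcal C(o,k)$. Together with (6), this gives

$$
\mathcal I\le C\mathcal N+2\sum_{k\ge0}\sum_{o\in O_k}J(o,k),\qquad
J(o,k)=\int_{\mathcal C(o,k)}\min(h_S,h_T)\,d\mu\le C. \tag{10}
$$

The levels $k\le1$ contribute at most $C$ per center. So do all levels with $2^{-k}<64\gamma\ell$ together, by Lemma 4.2(3). Call the other levels *intermediate*. There are at most $C\log n$ of them.

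**Step 4: Count the shells shared by both types.** Put $e(o,k)=\min\{1,g_S(o,k),g_T(o,k)\}$. We claim that

$$
\sum_{k\text{ intermediate}}\ \sum_{o\in O_k}e(o,k)\le C\mathcal N. \tag{11}
$$

Call $(o,k)$ *crowded* if some $o'\in O$ satisfies $2^{-k-2}\le|o'-o|\le2^{-k+2}$. In that case, $O_{k+1}$ contains a point $o''$ within $2^{-k-3}$ of $o'$, so that $0<|o''-o|\le2^{-k+3}$. The points $o$ and $o''$ cannot both belong to $O_{k-5}$. Charge $(o,k)$ to one of them that lies in $O_{k+1}\setminus O_{k-5}$. A point is charged at no more than six levels. At each level it is charged boundedly often, because $O_k$ is separated. There are therefore at most $C\,\#O\le C\mathcal N$ crowded pairs.

If $(o,k)$ is not crowded, then $2^{-k-2}\le\delta\le2^{-k+1}$ on $A(o,k)$. This shell is connected. To see this, choose $\sigma\in\{\pm1\}^d$ with $o+\sigma/2\in D$. A point of the shell at distance $r$ from $o$ can be moved to $o+r\sigma$ one coordinate at a time, keeping another coordinate at distance $r$. This is where $d\ge2$ is used.

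Apply Lemma 2.5 to the shell with radius $2^{-k-6}$, and then apply (9). We obtain $y\in G$ with

$$
b_y\ge c\,e(o,k),\qquad \delta(y)\asymp2^{-k},\qquad |y-o|\le C2^{-k}.
$$

Each $y$ arises from boundedly many pairs $(o,k)$. Thus (8) proves (11).

**Step 5: Sum along each chain.** Fix $o\in O$. The intermediate levels with $o\in O_k$ form an interval. Let $e_o$ be the sum of $e(o,k)$ over this interval. Remove the levels with $e(o,k)=1$, which contribute at most $Ce_o$ to (10). The remaining levels form at most $1+e_o$ runs of consecutive integers.

Suppose $k$ and $k+1$ lie in one run. The intersection of their shells contains $B(x,2^{-k-2})\cap D$, where $x=o+\tfrac342^{-k}\sigma$. One type is resolved in this ball by Lemma 2.5, so that type has $g\ge1$ at both levels. The other type has $g=e<1$ at both levels. It follows that a single type $U$ satisfies $g_U(o,k)=e(o,k)<1$ throughout the run. Apply Lemma 4.3 to that type.

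- If $\nu$ is not an integer, then $\Lambda=1$, and the total for $o$ is at most $C(1+e_o)$.
- If $\tau\le n^{-\nu/d}$, then $4^{-\nu k}\ge\tau^2$ at intermediate levels. Hence $g_U<1$ forces $g_U=0$, and the same bound holds.
- Otherwise, cut the runs further at multiples of $\lceil\sqrt{\log n}\rceil$. This adds at most $C\sqrt{\log n}$ runs and ensures $\Lambda\le C\sqrt{\log n}$. The total is at most $C\sqrt{\log n}\,(1+e_o)$.

Sum over $o$, using $\#O\le\mathcal N$ and (11). This completes the proof of Theorem 2.4. ∎

## 5 Special arrangements and sharpness

### 5.1 Neighboring pairs and interfaces

Both corollaries assume $d\ge2$ and Assumption 2.3, and both hold for every $\nu>0$. When noise is small, the contact number reduces to a count of neighbors.

**Corollary 5.1 (Join count).** *If $\tau\le n^{-\nu/d}$ and $r_0=\gamma n^{-1/d}$, then*

$$
\mathcal I\asymp\#\{(s,t)\in S\times T:|s-t|\le2r_0\}.
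$$

*Proof.* We may assume $r_0<1/2$. Each counted pair lies in a ball of radius $r_0$ centered at its midpoint, and this ball has $b=1$. By Assumption 2.3, its double meets boundedly many other such doubles. Thus $\mathcal N$ is at least a constant times the count.

Conversely, consider an admissible ball with $b>0$. If its radius is at most $r_0$, it contains a counted pair. If its radius is larger, Lemma 2.5 with radius $r_0$ finds a counted pair in its double. The doubles are disjoint, so $\mathcal N$ is at most the count. ∎

For types separated by an interface, the exponent is the dimension of that interface.

**Corollary 5.2 (Interface dimension).** *Let $\Gamma\subset D$ and $0<\alpha\le d$. Suppose that:*

- *every ball containing both types meets $\Gamma$;*
- *for $\ell\le r\le1$, the covering number of $\Gamma$ at radius $r$ is comparable to $r^{-\alpha}$;*
- *for a fixed $L\ge1$, each $B(x,L\ell)$ with $x\in\Gamma$ contains at least $n\ell^d/L$ sites of each type.*

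*Then, with constants also depending on these conditions,*

$$
\mathcal I\asymp\ell^{-\alpha}=\min\{n^{\alpha/d},\ (n/\tau^2)^{\alpha/(2\nu+d)}\}.
$$

*Proof.* We may assume that $\ell$ is small. By (2), $b(x,L\ell)\ge c$ on $\Gamma$. Packing such balls gives $\mathcal N\ge c\ell^{-\alpha}$, and Theorem 2.4 gives the lower bound.

For the upper bound, $\min(h_S,h_T)$ vanishes unless $B(x,r)$ meets $\Gamma$. For $\ell\le r\le1$, such $x$ occupy volume at most $Cr^{d-\alpha}$. These scales contribute at most $C\int_\ell^1r^{-\alpha-1}dr\le C\ell^{-\alpha}$. Each smaller feature lies in one of $C\ell^{-\alpha}$ balls of radius $4\ell$ centered in $\Gamma$. Lemma 4.2 and (6) finish the proof. ∎

For example, take a planar tissue with exponential correlation and fixed positive noise. Evenly mixed types have information of order $n^{2/3}$. Types on opposite sides of a straight boundary have information of order $n^{1/3}$. Without noise, the orders are $n$ and $n^{1/2}$.

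### 5.2 The exceptional cases

At integer smoothness, a Taylor coefficient of the field varies across scales at least as much as a random walk. Many weak contacts can then combine to measure it.

**Proposition 5.3 (The factor $\sqrt{\log n}$ is necessary).** *Let $\nu$ be a positive integer, $d\ge2$, and $\tau=1$. Every sufficiently large regular grid has a partition with $\mathcal N\le C$ and $\mathcal I\ge c\sqrt{\log n}$.*

*Proof.* Put $L=\lfloor\eta\log_2n\rfloor$ for a small fixed $\eta>0$. For $L<k\le2L$, let $x_k=2^{-k}(1,\ldots,1)$. The balls $B(x_k,n^{-1/(2d)})$ lie in the disjoint balls $B(x_k,2^{-k}/4)$, and each holds a number of sites of order $\sqrt n$. Assign $\lceil4^{\nu k}/L\rceil$ sites of the $k$th ball to $T$. Assign all other grid sites to $S$.

In an admissible family, at most one double contains the origin. Any other ball that contains $t\in T$ has radius less than $|t|$. Thus

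$$
\mathcal N\le1+\sum_{t\in T}|t|^{2\nu}\le C.
$$

Let $\Xi$ be the covariance matrix of the variables $\zeta_k=2^{\nu k}Z(x_k)$. Choose a smooth $f$ with $f(s)=s_1^\nu$ for $|s|\le1$ and $f(s)=0$ for $|s|\ge2$. The functions $f_j(s)=2^{-\nu j}f(2^js)$, for $L<j\le2L$, satisfy

$$
2^{\nu k}f_j(x_k)=1\{k\ge j\},\qquad |\langle f_j,f_{j'}\rangle_{\mathcal H}|\le C2^{-(\nu+d)|j-j'|}.
$$

The second bound follows from $|\hat f_{j'}|\le C2^{-(\nu+d)j'}$, used for $j'\ge j$. The Gram matrix of the $f_j$ therefore has bounded norm. For every coefficient vector $\beta$,

$$
\beta^\top\Xi\beta=\Big\|\sum_k\beta_k2^{\nu k}\rho(\cdot-x_k)\Big\|_{\mathcal H}^2\ge c\sum_j\Big(\sum_{k\ge j}\beta_k\Big)^2 .
$$

The last sum is the quadratic form of a random-walk covariance. Its eigenvalues are $[4\sin^2\{(2i-1)\pi/(4L+2)\}]^{-1}$ for $1\le i\le L$. Hence the $i$th largest eigenvalue of $\Xi$ is at least $cL^2/i^2$. In particular, $\Xi\succeq cI$.

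Average the observations of each type in the $k$th ball, and multiply by $2^{\nu k}$. For $S$, the result is $\zeta_k$ plus an error. For $T$, it is $\zeta_k+\varepsilon_k$ plus an error, where the $\varepsilon_k$ are independent noise averages of variance at most $L$. We have $\operatorname{Var}\{Z(s)-Z(x_k)\}\le C|s-x_k|$ and $4^{\nu k}\le n^{4\nu\eta}$. For small $\eta$, all the errors therefore have variance at most $n^{-c}$.

Since $\Xi\succeq cI$ and $L\le C\log n$, these errors change the orthogonal projections onto the two spans by $o(1)$ in Hilbert–Schmidt norm. Consequently

$$
\mathcal I^{1/2}\ge\big[\operatorname{tr}\{\Xi(\Xi+LI)^{-1}\}\big]^{1/2}-o(1).
$$

At least $\lfloor\sqrt L\rfloor$ eigenvalues of $\Xi$ are $cL$ or larger, so the trace is at least $c\sqrt L$. ∎

**Remark 5.4 (The geometric assumptions are needed).** Let $d=1$, $\tau=0$, and $0<\nu<1$ with $\nu\ne1/2$. Split a grid at $1/2$, so that $\mathcal N=1$. As $r\to0$, the increments of $Z$ over $[1/2-2r,1/2-r]$ and $[1/2+r,1/2+2r]$ have correlation tending to

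$$
\tfrac12(4^{2\nu}+2^{2\nu}-2\cdot3^{2\nu})\ne0 .
$$

Increments at widely separated scales are asymptotically uncorrelated. A fine enough grid approximates any fixed number of these increments, so $\mathcal I\to\infty$. The law therefore fails in one dimension. Placing the same sites on a line in a higher-dimensional domain shows that Assumption 2.3 cannot be omitted.

## 6 Implications for study design

The contact number depends only on positions, labels, smoothness, and noise level. It can therefore be assessed without fitting an association. Table 1 relates design questions to the results above.

**Table 1. Design questions under the separable model.**

| Question | Quantity | Interpretation |
|---|---|---|
| How much replication does a tissue supply? | $\mathcal N$, or the join count when noise is small | The two cell totals can greatly overstate it. |
| How many features can be retained? | $(p+q)/(\theta^2\mathcal I)$ | Uniformly consistent recovery is possible exactly when this ratio tends to zero. |
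| What is lost when types are segregated? | The interface dimension $\alpha$ | Information falls from order $\ell^{-d}$ to $\ell^{-\alpha}$. |
| Is a chosen kernel efficient? | $\mathcal I(K)/\mathcal I$ | A small ratio separates a poor kernel from an uninformative arrangement. |

## 7 Discussion

In a space-filling design, the information for unpaired spatial association is determined by where both types can be resolved. Long-range correlation does not change this order when noise is negligible or the smoothness is not an integer. In the remaining case it can add a factor $\sqrt{\log n}$, and no more. Together with Proposition 2.1, this turns a map of cell types into a recovery rate for the association axes.

The constants are not explicit, so the law describes orders of magnitude and does not calibrate a test. The optimal kernel uses the marginal covariances, which we have treated as known. We have also assumed a common spatial correlation for all features. If further types occupy part of the tissue, assigning their sites to either block gives an upper bound by monotonicity, but a matching lower bound is not established. Unequal smoothness, estimated marginal covariances, and sharp constants require separate arguments.
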